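\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort]{natbib}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\op}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\underline a}
\newcommand{\ua}{\overline a}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{The Regime at Ruin of a Controlled Risk Process under Fast Switching}
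\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer controls a one-dimensional regime-switching surplus up to a fixed horizon, and pays at ruin a cost that depends on the current regime. The data are uniformly continuous and Lipschitz in the surplus, the volatility does not vanish at zero surplus, and the $m$ regimes follow an irreducible Markov chain whose speed tends to infinity. We prove that the value function converges, and obtain the limiting ruin cost from a nonlinear boundary layer. For $m\ge3$, two chains with the same stationary distribution can give different limits. We then determine how far the insurer can influence the regime in which it is ruined. Suppose the control can change the variance at zero surplus by at most a factor $\kappa$. If the chain is reversible, the limiting probability of each regime, given the ruin time, is within a factor $\kappa^{m-1}$ of its stationary probability reweighted by the minimal variances. This factor is best possible in both directions. Without reversibility, the upper bound is proved with the factor $m!\,\kappa^{m-1}$.
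\end{abstract}

\section{Introduction}\label{sec-intro}

Markov-modulated risk models, studied in \cite{Asmussen-89}, let the surplus of an insurer depend on a randomly changing environment. \cite{Zhu} considers a controlled diffusion model of this kind, in which the cost accumulates until a time $\tau$, the earlier of ruin and a fixed horizon. That paper gives conditions under which the value function is continuous, and shows that it is a viscosity solution of a Hamilton-Jacobi-Bellman (HJB) system. Related results without switching are in \cite{FlemingS} and \cite{Bayraktar}.

The final payment in \cite{Zhu} has the form $g(\tau,X(\tau),\al(\tau))$, where $X$ is the surplus and $\al$ is the regime. Thus a failure may cost more in a recession than in a boom. The insurer has no control over $\al$, but it has some control over $\tau$. This suggests a question: to what extent can the insurer choose the regime in which it is ruined? We answer it for an environment that changes quickly, as weather does in comparison with the lifetime of a company.

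The usual rule for a fast chain is to average against its stationary distribution $\pi$. See \cite{YinZ} for the general theory, \cite{ZYB} for switching jump diffusions, and \cite{Cotton} for recent expansions that include the initial layer. Boundary data need separate treatment. Without control, the regime at first passage can be found by Wiener--Hopf factorization (\cite{Rogers,Asmussen-95}). With control, the closest result we know is that of \cite{MitakeT}. They treat coercive first-order systems with fast switching, and find that initial data are averaged while Dirichlet data are replaced by their minimum over the regimes. In effect, their controller can wait next to the boundary until the best regime arrives. An insurer that cannot remove all its risk is unable to wait. To our knowledge, the limiting boundary cost has not been identified in this case.

We work with Lipschitz data and assume that the volatility does not vanish at zero surplus. It may vanish elsewhere. Theorem \ref{thm-limit} shows that the value function converges to the solution of the averaged HJB equation, with a ruin cost $\G$ that is a concave functional of the ruin costs of the individual regimes. The functional comes from a system of ordinary differential equations on a half-line. The use of such an auxiliary problem is familiar from the homogenization of oscillating Dirichlet data (\cite{BarlesM,Feldman}).

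Our main results concern the size of $\G$. Suppose that, in each regime, the largest variance available at zero surplus is at most $\kappa$ times the smallest. Let $\nu$ be $\pi$ reweighted by the smallest variances. Assigning one fixed variance to each regime moves the law of the regime at ruin away from $\nu$ by a factor of at most $\kappa$. General controls can do much more. For reversible chains with $m$ states, the best possible factor is $\kappa^{m-1}$, both upward and downward (Theorem \ref{thm-bounds} and Corollary \ref{cor-sharp}). For arbitrary irreducible chains we prove the upper bound $m!\,\kappa^{m-1}$, which has the optimal power of $\kappa$. Neither bound involves the switching rates.

The reversible case rests on a matrix theorem of \cite{MW}. Its use to link a reversible chain with a pure birth chain is due to \cite{Fill} and \cite{Miclo}, who study hitting times. We show that this link survives, as an inequality, when the speed of the chain is controlled, and that each birth costs one factor $\kappa$. Bounds exponential in $m$ are known for fixed perturbations of a chain (\cite{OCinneide}), and the analogous question for time-varying perturbations is discussed in \cite{SCZ}. Those works do not cover the present problem, in which the perturbation depends on the surplus.

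When all regimes offer the same range of variances, we also show that environments with several time scales turn $\G$ into an iterated expectile (Theorem \ref{thm-iterated}). It follows that, for $m\ge3$ and $\kappa>1$, the distribution $\pi$ fails to determine the limiting ruin cost whenever that cost really depends on the regime.

Section \ref{sec-form} sets up the model. The boundary layer is solved in Section \ref{sec-layer}, and convergence is proved in Section \ref{sec-limit}. Section \ref{sec-bounds} contains the bounds, and Section \ref{sec-dep} gives explicit values, sharpness, and examples. Some open questions are listed in Section \ref{sec-concl}. Appendix \ref{sec-app} proves continuity for a fixed switching speed.

For $f\in\rr^m$ we write $|f|=\max_i|f_i|$, $\osc f=\max_if_i-\min_if_i$, and $\mu(f)=\sum_i\mu_if_i$ if $\mu$ is a probability vector. Inequalities between vectors are componentwise. The unit vectors are $e_k$, and $\one=\sum_ke_k$. The letter $K$ stands for a positive constant that may change from line to line.

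\section{Problem Formulation}\label{sec-form}

Let $Q=(q_{ij})$ be an irreducible generator on $\M=\{1,\dots,m\}$ with stationary distribution $\pi$. It is called \emph{reversible} if $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$. For $\e>0$, let $\al^\e$ be a Markov chain with generator $\e^{-2}Q$, and let $W$ be an independent standard Brownian motion. On $[s,T]$ the surplus satisfies
\[
dX(t)=b(t,X(t),\al^\e(t),u(t))\,dt+\sigma(t,X(t),\al^\e(t),u(t))\,dW(t),
\]
with $X(s)=x\ge0$ and $\al^\e(s)=i$. A control $u$ takes values in a compact set $U\subset\rr$. It is progressively measurable for the augmented filtration $\{\F_t\}$ generated from time $s$ by $W-W(s)$ and $\al^\e$. Put $\tau=\inf\{t\ge s:X(t)=0\}\wedge T$ and
\[
J^\e(s,x,i,u)=\ex\Big[\int_s^\tau l(t,X(t),\al^\e(t),u(t))\,dt+g(\tau,X(\tau),\al^\e(\tau))\Big].
\]
The value function is $V^\e_i(s,x)=\inf_uJ^\e(s,x,i,u)$.

\begin{assumption}\label{A1}
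The functions $b,\sigma,l,g$ are uniformly continuous. They are Lipschitz in $x\in\rr$, uniformly in the other variables.
\end{assumption}

\begin{assumption}\label{A2}
For all $(t,i,u)\in[0,T]\times\M\times U$, we have $\sigma(t,0,i,u)\ne0$.
\end{assumption}

Write $a=\sigma^2/2$. For a scalar function $\varphi$ and an $\rr^m$-valued function $\Phi$ of $(t,x)$, define
\begin{gather*}
\op^u_i\varphi=\partial_t\varphi+a(t,x,i,u)\partial_{xx}\varphi+b(t,x,i,u)\partial_x\varphi,\\
H_i[\varphi]=\min_{u\in U}\{\op_i^u\varphi+l(t,x,i,u)\},\qquad
\HH^\e_i[\Phi]=H_i[\Phi_i]+\e^{-2}(Q\Phi)_i.
\end{gather*}
By \ref{A1} and \ref{A2}, there are positive constants $r,a_0,K_0$ such that
\begin{equation}\label{strip}
a_0\le a\le K_0,\qquad |b|\le K_0,\qquad |l|\le K_0\qquad\text{for }0\le x\le r.
\end{equation}
Choose $\Lambda_0>0$ with $a_0\Lambda_0^2-K_0\Lambda_0\ge1$, and let $\phi(x)=e^{\Lambda_0r}(1-e^{-\Lambda_0x})$. Then
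\begin{equation}\label{phi}
\op_i^u\phi\le-1\qquad\text{for }0\le x\le r,\ i\in\M,\ u\in U.
\end{equation}

The continuity result \cite[Theorem 3.4]{Zhu} requires $\HH^\e_i[g]\ge0$. If this held for all small $\e$, then $Qg\ge0$, and $g$ could not depend on the regime. We therefore use the following lemma, proved in Appendix \ref{sec-app}.

\begin{lem}\label{lem-cont}
Under \ref{A1} and \ref{A2}, $|V^\e(s,x)|\le K(1+x)$ with $K$ independent of $\e$. For fixed $\e$, the cost $J^\e$ is continuous in $(s,x)\in[0,T]\times[0,\infty)$, uniformly over controls indexed by the time elapsed since $s$. In particular, $V^\e$ is continuous.
\end{lem}

This continuity gives the dynamic programming principle in the standard way (\cite[Section IV.7]{FlemingS}), and with it the viscosity property (\cite[Remark 3.5 and Theorem 4.3]{Zhu}). We use the latter in the following form. Let $D=(0,T)\times(0,\infty)$, let $O\subset D$ be open, and let $\Phi\in C^{1,2}(O;\rr^m)$. If $(t,x,i)$ maximizes $V^\e_i(t,x)-\Phi_i(t,x)$ over $O\times\M$, then $\HH_i^\e[\Phi](t,x)\ge0$. At a minimizer the opposite inequality holds.

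\begin{lem}\label{lem-barrier}
Assume \ref{A1} and \ref{A2}. Let $R\subset\overline D$ be a compact rectangle, and let $\Phi:R\to\rr^m$ and $\Psi:R\to\rr$ be continuous, and $C^{1,2}$ in the interior. Suppose that $|\HH_i^\e[\Phi]|+\op_i^u\Psi<0$ in the interior for all $i$ and $u$. If $|V^\e-\Phi|\le\Psi$ on $\partial R$, then the same holds on $R$.
\end{lem}

\begin{proof}
A positive maximum of $V^\e_i-\Phi_i-\Psi$ over $R\times\M$ would be attained in the interior. There we would have
\[
0\le\HH^\e_i[\Phi+\Psi\one]\le\HH_i^\e[\Phi]+\max_u\op_i^u\Psi<0.
\]
A negative minimum of $V_i^\e-\Phi_i+\Psi$ is excluded in the same way.
\end{proof}

\section{Boundary Layer}\label{sec-layer}

The regime at ruin is decided while the surplus is of order $\e$. On that scale only the variance and the switching matter. Fix numbers $0<\la_i\le\ua_i$ for $i\in\M$, and set
\[
a_*=\min_i\la_i,\qquad h_i(z)=\min\{\la_iz,\ua_iz\},\qquad \N[v]_i=h_i(v_i'')+(Qv)_i.
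\]
Let $\mathcal C$ consist of the bounded continuous functions $v:[0,\infty)\to\rr^m$ that are $C^2$ on $(0,\infty)$. Given $f\in\rr^m$, the boundary layer problem is
\begin{equation}\label{layer}
\N[v]=0\ \text{ on }(0,\infty),\qquad v(0)=f,\qquad v\in\mathcal C.
\end{equation}
It is the HJB system of a driftless surplus with no horizon, where $f_i$ is paid if ruin occurs in regime $i$. We start with a comparison estimate whose constant does not depend on $Q$.

\begin{lem}\label{lem-comp}
Let $v,\tilde v\in\mathcal C$, and let $\rho\ge0$ be continuous with $\int_0^\infty z\rho(z)\,dz<\infty$. If $\N[v]\ge\N[\tilde v]-\rho\one$, then for all $y\ge0$,
\[
\max_i(v_i-\tilde v_i)(y)\le\max_i(v_i-\tilde v_i)(0)+\frac1{a_*}\int_0^\infty z\rho(z)\,dz.
\]
\end{lem}

\begin{proof}
For $\delta>0$, put $\beta(y)=a_*^{-1}\int_0^\infty(y\wedge z)\rho(z)\,dz+\delta\sqrt y$. Then $\beta(0)=0$, $\beta(\infty)=\infty$, and $\beta''<-\rho/a_*$. So $v_i(y)-\tilde v_i(y)-\beta(y)$ attains its maximum over $(y,i)$. If this happens at some $y>0$, then at that point $v_i''-\tilde v_i''<-\rho/a_*$ and $(Q(v-\tilde v))_i\le0$. The slopes of $h_i$ are at least $a_*$, so $\N[v]_i<\N[\tilde v]_i-\rho$, contrary to the hypothesis. Hence the maximum is at $y=0$. Now let $\delta\downarrow0$.
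\end{proof}

\begin{prop}\label{prop-layer}
Problem \eqref{layer} has a unique solution $v=v^f$. There are a number $\G(f)$ and constants $K,c>0$, the latter two independent of $f$, such that
\begin{equation}\label{decay}
|v(y)-\G(f)\one|+|v'(y)|+|v''(y)|\le Ke^{-cy}\osc f,\qquad y>0.
\end{equation}
The functional $\G$ is monotone and superadditive, and $\G(\lambda f+\gamma\one)=\lambda\G(f)+\gamma$ for $\lambda\ge0$ and $\gamma\in\rr$. It is jointly continuous in $f$ and the numbers $\la_i,\ua_i$.
\end{prop}

\begin{proof}
Step 1. Uniqueness follows from Lemma \ref{lem-comp}. For existence, take $\Lambda>0$ with $\Lambda^2\ge\max_i|q_{ii}|/a_*$. The equation is equivalent to $-v''+\Lambda^2v=Z(v)$, where
\[
Z_i(v)=\Lambda^2v_i+\min\{(Qv)_i/\la_i,\ (Qv)_i/\ua_i\}.
\]
The map $Z$ is continuous and order preserving, and $Z(\gamma\one)=\Lambda^2\gamma\one$. Define
\[
(Sv)(y)=e^{-\Lambda y}f+\int_0^\infty\frac{e^{-\Lambda|y-z|}-e^{-\Lambda(y+z)}}{2\Lambda}\,Z(v(z))\,dz.
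\]
The kernel is nonnegative and has integral $(1-e^{-\Lambda y})/\Lambda^2$. Hence $S$ preserves order, and it preserves the class of measurable functions with values in $[\min f,\max f]^m$. Its iterates starting from $(\max f)\one$ decrease to a fixed point. By the formula for $S$, the fixed point is continuous, then $C^2$, and it solves \eqref{layer}.

Step 2. Suppose $\min f=0$ and $\max f=1$, so that $0\le v\le\one$. We claim that every component of $v(1)$ is positive. If $v_i(1)=0$, then $v_i'(1)=0$. Since $v_i''-\Lambda^2v_i=-Z_i(v)\le0$, we get
\[
v_i(y)=\int_1^y\frac{\sinh\Lambda(y-z)}{\Lambda}\,(v_i''-\Lambda^2v_i)(z)\,dz\le0\qquad\text{for all }y>0.
\]
Thus $v_i\equiv0$, and the equation gives $v_j\equiv0$ whenever $q_{ij}>0$. By irreducibility $v\equiv0$, which contradicts $\max f=1$.

The map $f\mapsto v^f(1)$ is continuous by Lemma \ref{lem-comp}. Compactness therefore gives $\theta<1$ with $\osc v^f(1)\le\theta$ for all such $f$. By uniqueness, $v^{\lambda f+\gamma\one}=\lambda v^f+\gamma\one$ for $\lambda\ge0$, and $v^f(y+\cdot)$ is the solution with datum $v^f(y)$. It follows that $\osc v^f(n)\le\theta^n\osc f$ for all $f$ and all integers $n\ge0$.

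Comparison with constants shows that the intervals $[\min v(y),\max v(y)]$ are nested. They thus shrink exponentially fast to a point, which we call $\G(f)$. The equation gives $|v''|\le K\osc v$. So $v'$ has a limit at infinity, which is zero because $v$ is bounded. This proves \eqref{decay}.

Step 3. The formula for $\G(\lambda f+\gamma\one)$ is now clear. Lemma \ref{lem-comp} shows that $\G$ is monotone and $1$-Lipschitz. Each $h_i$ is superadditive, so $\N[v^f+v^{\tilde f}]\ge0$ and $v^f+v^{\tilde f}\le v^{f+\tilde f}$. Hence $\G$ is superadditive. Finally, changing the numbers $\la_i,\ua_i$ by at most $\eta\le a_*/2$ changes $\N[v^f]$ by at most $\eta|(v^f)''|$. By \eqref{decay} and Lemma \ref{lem-comp}, it changes $\G(f)$ by at most $K\eta\osc f$.
\end{proof}

The functional for the corresponding maximization problem is $\G^+(f)=-\G(-f)$. It is monotone, positively homogeneous, and subadditive, and $\G\le\G^+$.

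\section{Convergence of the Value Function}\label{sec-limit}

Let $\G_t$ and $\G_t^+$ be the functionals of Section \ref{sec-layer} associated with
\[
\la_i(t)=\min_{u\in U}a(t,0,i,u),\qquad \ua_i(t)=\max_{u\in U}a(t,0,i,u).
\]
They depend continuously on $t$ by Proposition \ref{prop-layer}. With $\bar H=\sum_i\pi_iH_i$, the limit problem is
\begin{equation}\label{limit}
\begin{cases}
\bar H[\bar V]=0&\text{in }D,\\
\bar V(t,0)=\G_t(g(t,0,\cdot))&\text{for }0\le t<T,\\
\bar V(T,x)=\pi(g(T,x,\cdot))&\text{for }x>0.
\end{cases}
\end{equation}
The two boundary conditions generally disagree at the corner $(T,0)$.

\begin{thm}\label{thm-limit}
Assume \ref{A1} and \ref{A2}. Problem \eqref{limit} has exactly one viscosity solution $\bar V$ that is continuous on $\overline D\setminus\{(T,0)\}$ and satisfies $|\bar V|\le K(1+x)$ for some $K$. For each $i$, we have $V_i^\e\to\bar V$ as $\e\to0$, locally uniformly on $[0,T)\times(0,\infty)$.
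\end{thm}

\begin{proof}
We may extend the data to $t\in[-1,0]$ by their values at $t=0$, which leaves $V^\e$ unchanged for $t\ge0$. It is therefore enough to consider times after the initial one, and we keep the notation $(0,T)$ for them. Following \cite{BarlesP}, define on $D$
\[
V^*(z)=\limsup_{\e\to0,\ z'\to z}\ \max_iV^\e_i(z'),\qquad
V_*(z)=\liminf_{\e\to0,\ z'\to z}\ \min_iV^\e_i(z').
\]
Both are bounded in absolute value by $K(1+x)$. We treat the interior, the two boundaries, and the corner in turn.

Step 1. In the interior we use a perturbed test function (\cite{Evans}). Let $\varphi$ be smooth, and let $V^*-\varphi$ have a strict local maximum at $z_0\in D$. The range of $Q$ consists of the vectors of $\pi$-mean zero, so there is $\xi\in\rr^m$ with
\[
(Q\xi)_i=\bar H[\varphi](z_0)-H_i[\varphi](z_0),\qquad i\in\M.
\]
Along some sequence $\e\to0$, the function $V_j^\e(z)-\varphi(z)-\e^2\xi_j$ attains its maximum over $z$ near $z_0$ and $j\in\M$ at $(z_\e,i)$, where $z_\e\to z_0$ and $i$ is fixed. The viscosity property gives $H_i[\varphi](z_\e)+(Q\xi)_i\ge0$, and in the limit $\bar H[\varphi](z_0)\ge0$. Thus $V^*$ is a subsolution. Similarly, $V_*$ is a supersolution.

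Step 2. Fix $t_0\in(0,T)$ and $\delta>0$. Let $v$ solve \eqref{layer} for $\la_i(t_0)$, $\ua_i(t_0)$, and $f=g(t_0,0,\cdot)$. Then $|v'|+|v''|\le K_1e^{-cy}$ for some $K_1$, and
\[
\min_{u\in U}a(t_0,0,i,u)v_i''+(Qv)_i=0.
\]
Choose $d\in(0,r]$ so small that $R=[t_0-d,t_0+d]\times[0,d]$ lies in $\overline D$ and that, on $R$,
\[
|g(t,0,i)-g(t_0,0,i)|\le\delta,\qquad K_1|a(t,x,i,u)-a(t_0,0,i,u)|\le\tfrac12\delta a_0c^2.
\]
Set $\Phi(t,x)=v(x/\e)$ and
\[
\Psi(t,x)=\delta(2-e^{-cx/\e})+B_1(t-t_0)^2+B_2\phi(x),
\]
with $B_1,B_2>0$ to be chosen. By \eqref{strip} and \eqref{phi}, inside $R$ we have
\begin{align*}
|\HH_i^\e[\Phi]|&\le\e^{-2}e^{-cx/\e}\big(\tfrac12\delta a_0c^2+\e K_0K_1\big)+K_0,\\
\op_i^u\Psi&\le-\e^{-2}e^{-cx/\e}\big(\delta a_0c^2-\e\delta cK_0\big)+2B_1d-B_2.
\end{align*}
Let $M>0$ bound $|V^\e-\Phi|$ on $R$ for all $\e$. Take $B_1=M/d^2$ and $B_2>\max\{M/\phi(d),\,2B_1d+K_0\}$. Then $|V^\e-\Phi|\le\Psi$ on $\partial R$, and Lemma \ref{lem-barrier} applies for small $\e$. It gives
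\[
|V^\e(t,x)-v(x/\e)|\le2\delta+B_1(t-t_0)^2+B_2\phi(x)\qquad\text{on }R.
\]
Let $\e\to0$ at points with $x>0$, then let $(t,x)\to(t_0,0)$, and finally let $\delta\downarrow0$. We find that $V^*$ and $V_*$ both tend to $\G_{t_0}(g(t_0,0,\cdot))$ at $(t_0,0)$.

Step 3. Fix $x_0>0$ and $\delta>0$. Choose $d$ so small that $R=[T-d,T]\times[x_0-d,x_0+d]$ lies in $\overline D$ and $|g(T,x,i)-g(T,x_0,i)|\le\delta$ on $R$. Set
\[
\Phi(t,x)=e^{(T-t)Q/\e^2}g(T,x_0,\cdot),\qquad\Psi(t,x)=\delta+B_1(x-x_0)^2+B_2(T-t).
\]
Here $\HH_i^\e[\Phi]=\min_ul(t,x,i,u)$, which does not depend on $\e$. If first $B_1$ and then $B_2$ are chosen large, Lemma \ref{lem-barrier} applies for all $\e$. As $\e\to0$, the function $\Phi$ tends to $\pi(g(T,x_0,\cdot))\one$ locally uniformly for $t<T$. Hence $V^*$ and $V_*$ both tend to $\pi(g(T,x_0,\cdot))$ at $(T,x_0)$.

Step 4. Let $Y_1$ be an upper semicontinuous subsolution and $Y_2$ a lower semicontinuous supersolution of $\bar H=0$ in $D$, with $|Y_k|\le K(1+x)$. Suppose that both tend to the data in \eqref{limit} at each point of $(0,T)\times\{0\}$ and of $\{T\}\times(0,\infty)$. We claim that $Y_1\le Y_2$.

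The operator $\bar H$ is an HJB operator with control set $U^m$. Its volatility vector $(\sqrt{\pi_i}\,\sigma(t,x,i,u_i))_i$, its drift, and its running cost are continuous, and Lipschitz in $x$. The usual comparison principle therefore holds on bounded rectangles: a bounded semicontinuous subsolution and supersolution that are ordered on the terminal and lateral sides are ordered inside (\cite[Section 8]{CIL}). It remains to deal with the corner and with large $x$.

For $0<\eta\le1$, put $\theta=T-t+\eta$, $\gamma=a_0/(4K_0)$, and
\[
k_\eta(t,x)=e^{K_0(T-t)}\,\theta^{-\gamma}\exp\{-x^2/(8K_0\theta)\}.
\]
For $0\le x\le r$, writing $z=x/(4K_0\theta)$, we obtain from \eqref{strip}
\[
\frac{\op_i^uk_\eta}{k_\eta}=-K_0+\frac{a_0-a}{4K_0\theta}+(a-2K_0)z^2-bz\le-K_0(1+z^2-z)<0.
\]
Let $\zeta(x)\ge0$ be smooth, equal to $1$ for $x\le r/2$ and to $0$ for $x\ge r$. On $r/2\le x\le r$, the functions $k_\eta$ and $\partial_xk_\eta$ are bounded uniformly in $\eta$. So $\op^u_i(\zeta k_\eta)\le K$ on $D$, with $K$ independent of $\eta$. Since $b$ and $\sigma$ grow at most linearly, we can choose $B$, also independent of $\eta$, such that
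\[
\chi_\eta=\zeta k_\eta+e^{B(T-t)}(1+x^2)
\]
satisfies $\op^u_i\chi_\eta\le0$ on $D$ for all $i$ and $u$.

Take $M>\sup_{x\le1}|Y_1|+\sup_{x\le1}|Y_2|$. Then $Y_1-M\eta^\gamma\chi_\eta$ is a subsolution. Extend it and $Y_2$ to the boundary by semicontinuity. They are ordered at the corner because $\eta^\gamma\chi_\eta(T,0)\ge1$, and for large $x$ because $\chi_\eta\ge x^2$. By comparison on large rectangles, $Y_1\le Y_2+M\eta^\gamma\chi_\eta$ in $D$. At each point of $D$, the value of $\chi_\eta$ stays bounded as $\eta\downarrow0$. This proves the claim.

The claim gives uniqueness. It also gives $V^*\le V_*$, so the two functions coincide and the convergence is locally uniform. By Steps 1--3, their common value extends to the required solution.
\end{proof}

The theorem gives $\G_t$ a probabilistic meaning. Fix $s<T$, $x>0$, and an initial regime. Call a random pair $(\tau_0,\al_0)$ a \emph{ruin limit} if it is the limit in distribution of $(\tau,\al^{\e_n}(\tau))$ for some $\e_n\to0$ and some controls $u_n$. Since $[s,T]\times\M$ is compact, every such sequence has a convergent subsequence.

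\begin{cor}\label{cor-law}
Assume \ref{A1} and \ref{A2}, and let $f\in\rr^m$. Every ruin limit satisfies
\begin{equation}\label{condlaw}
\G_{\tau_0}(f)\le\ex[f_{\al_0}\mid\tau_0]\le\G^+_{\tau_0}(f)\qquad\text{a.s. on }\{\tau_0<T\}.
\end{equation}
Each of the two inequalities is an equality for some ruin limit.
\end{cor}

\begin{proof}
Let $\zeta\ge0$ be continuous on $[0,T]$ with $\zeta(T)=0$. Take $l=0$ and $g(t,x,i)=\zeta(t)(f_i-\G_t(f))$. Both boundary data in \eqref{limit} vanish, so $\bar V=0$. Theorem \ref{thm-limit} now says that
\[
\lim_{\e\to0}\ \inf_u\ \ex\big[\zeta(\tau)\big(f_{\al^\e(\tau)}-\G_\tau(f)\big)\big]=0.
\]
Thus $\ex[\zeta(\tau_0)(f_{\al_0}-\G_{\tau_0}(f))]\ge0$ for every ruin limit and every such $\zeta$. This is the first inequality. If we take $\zeta(t)=T-t$ and use $1/n$-optimal controls, the last expectation is zero for the resulting ruin limit, which forces equality. For the second inequality, replace $f$ by $-f$.
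\end{proof}

\section{Bounds on the Regime at Ruin}\label{sec-bounds}

By Corollary \ref{cor-law}, $\G_t(e_k)$ and $\G_t^+(e_k)$ are the extreme limiting probabilities of regime $k$, given ruin at time $t$. To estimate them, we return to the setting of Section \ref{sec-layer} and put
\[
\kappa=\max_i\frac{\ua_i}{\la_i},\qquad \nu_i=\frac{\pi_i\la_i}{\sum_j\pi_j\la_j}.
\]

\begin{thm}\label{thm-bounds}
Let $Q$ be irreducible and let $f\ge0$.
\begin{itemize}
\item[{\em (i)}] If $Q$ is reversible, then $\kappa^{1-m}\nu(f)\le\G(f)\le\G^+(f)\le\kappa^{m-1}\nu(f)$.
\item[{\em (ii)}] In all cases, $\G^+(f)\le m!\,\kappa^{m-1}\nu(f)$.
\end{itemize}
In particular, under \ref{A1} and \ref{A2} with $Q$ reversible, every ruin limit satisfies
\[
\kappa^{1-m}\nu_k\le\pr\{\al_0=k\mid\tau_0\}\le\kappa^{m-1}\nu_k\qquad\text{a.s. on }\{\tau_0<T\},
\]
where $\kappa$ and $\nu$ are computed from $\la_i(\tau_0)$ and $\ua_i(\tau_0)$.
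\end{thm}

Let $\tilde Q=(q_{ij}/\la_i)$. This is an irreducible generator with stationary distribution $\nu$, and it is reversible if $Q$ is. Dividing by the variance shows that $\N[v]\ge0$ whenever
\begin{equation}\label{speed}
v''+\omega\tilde Qv\ge0\qquad\text{for all }\omega\in[1/\kappa,1].
\end{equation}
The next lemma builds such functions from an auxiliary chain that moves only upward.

\begin{lem}\label{lem-ladder}
Let $F_1,\dots,F_m\in\rr^m$, with $F_m=\gamma\one$. Suppose that for each $n<m$ there are $\beta_n>0$ and a probability vector $(p_{nj})_{j>n}$ such that
\begin{equation}\label{ladder}
\omega\tilde QF_n\ge\beta_n\Big(\sum_{j>n}p_{nj}F_j-F_n\Big)\qquad\text{for all }\omega\in[1/\kappa,1].
\end{equation}
Then $\G(F_n)\ge\gamma$ for every $n$.
\end{lem}

\begin{proof}
Let $\Gamma$ generate the chain on $\{1,\dots,m\}$ that jumps from $n$ to $j>n$ at rate $\beta_np_{nj}$. This chain is eventually absorbed at $m$. By \eqref{ladder}, $\omega\tilde QF_j\ge\sum_k\Gamma_{jk}F_k$ for $j<m$. For $j=m$ both sides vanish.

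For $y>0$, let $p(\cdot,y)$ be the density of the first time at which $\sqrt2\,W$ reaches $y$. It is a constant multiple of $yt^{-3/2}e^{-y^2/(4t)}$, so $\partial_tp=\partial_{yy}p$. Consider the stochastic matrices
\[
P(y)=\int_0^\infty e^{t\Gamma}p(t,y)\,dt.
\]
Integration by parts gives $P''=-P\Gamma$. By Brownian scaling, $P(0+)$ is the identity matrix and $P_{nm}(y)\to1$ as $y\to\infty$. Therefore $v=\sum_jP_{nj}F_j$ belongs to $\mathcal C$, with $v(0)=F_n$ and $v(\infty)=\gamma\one$. Moreover,
\[
v''+\omega\tilde Qv=\sum_jP_{nj}\Big(\omega\tilde QF_j-\sum_k\Gamma_{jk}F_k\Big)\ge0,
\]
which is \eqref{speed}. Lemma \ref{lem-comp} gives $v\le v^{F_n}$, and we let $y\to\infty$.
\end{proof}

We shall use the following result, which is \cite[Theorem 3.2]{MW}. \emph{If $A$ is a symmetric matrix with nonnegative entries and eigenvalues $\theta_1\le\dots\le\theta_m$, then $(A-\theta_1I)\cdots(A-\theta_nI)$ has nonnegative entries for each $n\le m$.}

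\begin{proof}[Proof of Theorem \ref{thm-bounds}]
(i) Let $\lambda_1\ge\dots\ge\lambda_{m-1}>0$ be the nonzero eigenvalues of $-\tilde Q$, with multiplicity. Define vectors
\[
f^{(1)}=f,\qquad f^{(n+1)}=(I+\lambda_n^{-1}\tilde Q)f^{(n)}\quad(1\le n<m).
\]
With $\Delta=\operatorname{diag}(\nu)$, the matrix $\Delta^{1/2}\tilde Q\Delta^{-1/2}$ is symmetric. It has nonnegative entries once a large multiple of $I$ is added. The quoted theorem then shows that each product $(\tilde Q+\lambda_1I)\cdots(\tilde Q+\lambda_nI)$ has nonnegative entries. Hence $f^{(n)}\ge0$ for all $n$. The product of all $m-1$ factors $I+\lambda_n^{-1}\tilde Q$ fixes $\one$ and annihilates the other eigenspaces, which together span $\{f:\nu(f)=0\}$. Hence $f^{(m)}=\nu(f)\one$.

By construction, $\tilde Qf^{(n)}=\lambda_n(f^{(n+1)}-f^{(n)})$. Since both vectors on the right are nonnegative, for $\omega\in[1/\kappa,1]$ we have
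\[
\lambda_n\big(\kappa^{-1}f^{(n+1)}-f^{(n)}\big)\le\omega\tilde Qf^{(n)}\le\frac{\lambda_n}{\kappa}\big(\kappa f^{(n+1)}-f^{(n)}\big).
\]
The left inequality is \eqref{ladder} for $F_n=\kappa^{1-n}f^{(n)}$, $\beta_n=\lambda_n$, and $p_{n,n+1}=1$. It yields $\G(f)\ge\kappa^{1-m}\nu(f)$. The right inequality is \eqref{ladder} for $F_n=-\kappa^{n-1}f^{(n)}$ and $\beta_n=\lambda_n/\kappa$. It yields $\G(-f)\ge-\kappa^{m-1}\nu(f)$.

(ii) The spectrum may now be complex, so we remove states instead of eigenvalues. Start with $E_m=\M$, and suppose that a set $E_n$ of $n$ states has been chosen. Apply the Perron--Frobenius theorem to the principal submatrix of $\tilde Q$ on $E_n$. It gives a real number $\lambda_n$ and a vector $\psi_n\ge0$ that vanishes outside $E_n$, with
\[
\nu(\psi_n)=1,\qquad \tilde Q\psi_n=-\lambda_n\psi_n\ \text{ on }E_n.
\]
For $n=m$ we take $\psi_m=\one$. Choose $k_n\in E_n$ with $\nu_{k_n}\psi_n(k_n)\ge1/n$, and set $E_{n-1}=E_n\setminus\{k_n\}$. The vector $d_n=e_{k_n}/\nu_{k_n}$ satisfies $\nu(d_n)=1$ and $d_n\le n\psi_n$.

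Let $n<m$. The vector $\tilde Q\psi_n+\lambda_n\psi_n$ is nonnegative, is supported on $\{k_{n+1},\dots,k_m\}$, and has $\nu$-mean $\lambda_n$. So $\lambda_n\ge0$. If $\lambda_n=0$, then $\tilde Q\psi_n=0$ and $\psi_n=\one$, which is impossible because $\psi_n(k_m)=0$. Thus $\lambda_n>0$, and
\[
\tilde Q\psi_n=\lambda_n\Big(\sum_{j>n}p_{nj}d_j-\psi_n\Big)
\]
for a probability vector $(p_{nj})_{j>n}$. For $\omega\in[1/\kappa,1]$ it follows that
\[
\omega\tilde Q\psi_n\le\frac{\lambda_n}{\kappa}\Big(\sum_{j>n}p_{nj}\,\kappa j\,\psi_j-\psi_n\Big).
\]
Put $C_n=\kappa^{m-n}m!/n!$. For $j>n$ we have $\kappa jC_j=C_{j-1}\le C_n$. Hence \eqref{ladder} holds for $F_n=-\psi_n/C_n$, $\beta_n=\lambda_n/\kappa$, and $\gamma=-1$. Lemma \ref{lem-ladder} gives $\G^+(\psi_n)\le C_n$, and so
\[
\G^+(d_n)\le nC_n\le m!\,\kappa^{m-1},\qquad 1\le n\le m.
\]
Since $f=\sum_n\nu_{k_n}f_{k_n}d_n$, part (ii) follows by subadditivity. The last assertion of the theorem is (i) combined with \eqref{condlaw} for $f=e_k$.
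\end{proof}

\section{Dependence on the Generator}\label{sec-dep}

We first compare $\G$ with the best choice of one fixed variance per regime. Let $\mathcal A=\prod_i[\la_i,\ua_i]$ and
\[
\E(f)=\min_{a\in\mathcal A}\frac{\sum_i\pi_ia_if_i}{\sum_i\pi_ia_i}.
\]
Equivalently, $\E(f)$ is the unique root $\gamma$ of $\sum_i\pi_ih_i(f_i-\gamma)=0$. Note that $\E$ depends on $Q$ only through $\pi$, and that $\E(f)\ge\kappa^{-1}\nu(f)$ and $-\E(-f)\le\kappa\nu(f)$ for $f\ge0$.

\begin{prop}\label{prop-static}
{\em (i)} We have $\G\le\E$, with equality if $\kappa=1$ or $m=2$.

{\em (ii)} Given $\pi$, $\mathcal A$, and $f$, let $d=f-\E(f)\one$. There is an irreducible generator $Q$, reversible with respect to $\pi$, such that $(Qd)_i=-h_i(d_i)$ for all $i$. For this generator, $\G(f)=\E(f)$.
\end{prop}

\begin{proof}
(i) Let $v=v^f$ and $a\in\mathcal A$. Since $\pi Q=0$, we have $\sum_i\pi_ih_i(v_i'')=0$, and so
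\[
\Big(\sum_i\pi_ia_iv_i\Big)''=\sum_i\pi_i\big(a_iv_i''-h_i(v_i'')\big)\ge0.
\]
A bounded convex function on $[0,\infty)$ is nonincreasing. Comparing its values at $0$ and $\infty$ gives $\G(f)\le\E(f)$. If $\kappa=1$, or if no $v_i''$ changes sign, then some $a\in\mathcal A$ makes the right side vanish identically, and equality follows. When $m=2$, the sign of $v_1''$ and of $-v_2''$ is that of $v_1-v_2$. This sign cannot reverse, because $v$ is constant beyond any point where $v_1=v_2$.

(ii) Choose $a\in\mathcal A$ with $a_id_i=h_i(d_i)$, so that $\sum_i\pi_ia_id_i=0$. The rates $q_{ij}=a_ia_j\pi_j/\sum_k\pi_ka_k$ for $j\ne i$ are reversible with respect to $\pi$ and give $(Qd)_i=-a_id_i$. Then $v(y)=\E(f)\one+e^{-y}d$ solves \eqref{layer}.
\end{proof}

For the rest of the section, all regimes have the same range of variances. After rescaling $y$, we may take $[\la_i,\ua_i]=[1,\kappa]$. Then $\nu=\pi$ and $h_i(z)=h(z)=\min\{z,\kappa z\}$, and $\E(f)$ is the expectile of $f$ under $\pi$ at level $1/(1+\kappa)$, in the sense of \cite{NeweyP}.

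For a partition $\PP$ of $\M$, let $\E_\PP f\in\rr^m$ be the conditional expectile. On each block $B$, it equals the root $\gamma$ of $\sum_{i\in B}\pi_ih(f_i-\gamma)=0$. Expectiles are known to lack the tower property; see \cite{Bellini}. We write $\G(f;Q)$ to display the generator, and identify constant vectors with numbers.

\begin{thm}\label{thm-iterated}
Suppose that $[\la_i,\ua_i]=[1,\kappa]$ for all $i$. Let $\pi$ be a positive probability vector, let $f\in\rr^m$, and let $\PP_1,\dots,\PP_n$ be successively coarser partitions with $\PP_n=\{\M\}$. For every $\delta>0$ there is an irreducible generator $Q$, reversible with respect to $\pi$, such that
\[
|\G(f;Q)-\E_{\PP_n}\cdots\E_{\PP_1}f|<\delta.
\]
\end{thm}

\begin{proof}
We use induction on $n$, for all finite state spaces at once. The case $n=1$ is Proposition \ref{prop-static}(ii).

For $n>1$, put $\hat f=\E_{\PP_1}f$ and $d=f-\hat f$. Regard the blocks $B$ of $\PP_1$ as states with probabilities $\pi(B)$. By the induction hypothesis, there is an irreducible generator $\hat Q$ on the blocks, reversible for these probabilities, such that $\G(\hat f;\hat Q)$ is within $\delta/2$ of the target value. Let $\hat v$ be the corresponding solution of \eqref{layer}, viewed as an $\rr^m$-valued function that is constant on blocks.

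Define two generators on $\M$. The generator $Q^0$ jumps from $i\in B$ to $j\in B'\ne B$ at rate $\hat q_{BB'}\pi_j/\pi(B')$, and has no jumps within a block. It acts as $\hat Q$ on vectors that are constant on blocks. The generator $Q^1$ has no jumps between blocks. Within $B$, it is the generator of Proposition \ref{prop-static}(ii) for $\pi(\cdot\mid B)$ and the restriction of $f$. With $h$ applied componentwise,
\[
Q^0\hat v=-h(\hat v''),\qquad Q^1\hat v=0,\qquad Q^1d=-h(d).
\]

For $N\ge1$, the generator $Q=Q^0+N^2Q^1$ is irreducible and reversible with respect to $\pi$. The function $z(y)=\hat v(y)+e^{-Ny}d$ satisfies $z(0)=f$ and
\[
h(z'')+Qz=h(\hat v''+N^2e^{-Ny}d)-h(\hat v'')-h(N^2e^{-Ny}d)+e^{-Ny}Q^0d.
\]
Now $\hat v''$ is bounded, and $|h(p+q)-h(p)-h(q)|\le2\kappa\min\{|p|,|q|\}$ for real $p,q$. So, with $K$ independent of $N$,
\[
|h(z'')+Qz|\le K\min\{1,N^2e^{-Ny}\}\le KNe^{-Ny/2}.
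\]
Apply Lemma \ref{lem-comp} in both directions and let $y\to\infty$. This gives $|\G(f;Q)-\G(\hat f;\hat Q)|\le4K/N$, which is less than $\delta/2$ for large $N$.
\end{proof}

\begin{cor}\label{cor-sharp}
Suppose that $[\la_i,\ua_i]=[1,\kappa]$ for all $i$, with $\kappa>1$.
\begin{itemize}
\item[{\em (i)}] As $Q$ ranges over the irreducible reversible generators on $m$ states, with $\pi$ denoting the stationary distribution of $Q$,
\[
\inf_Q\frac{\G(e_1;Q)}{\pi_1}=\kappa^{1-m},\qquad \sup_Q\frac{\G^+(e_1;Q)}{\pi_1}=\kappa^{m-1}.
\]
Thus both constants in Theorem \ref{thm-bounds}{\em (i)} are best possible.
\item[{\em (ii)}] Let $m\ge3$. For every positive $\pi$ and every nonconstant $f$, there are two irreducible generators, both reversible with respect to $\pi$, that give different values of $\G(f)$.
\end{itemize}
\end{cor}

\begin{proof}
(i) For $1\le n<m$, let $\PP_n$ consist of the block $\{1,\dots,n+1\}$ and singletons. Write $\Pi_n=\pi_1+\dots+\pi_n$. Starting from $e_1$ or $-e_1$, each conditional expectile acts on a block where the vector takes one value with mass $\Pi_n$ and the value $0$ with mass $\pi_{n+1}$. By Theorem \ref{thm-iterated}, we can therefore make $\G(e_1;Q)$ and $\G^+(e_1;Q)$ arbitrarily close to
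\begin{equation}\label{products}
\prod_{n=1}^{m-1}\frac{\Pi_n}{\Pi_n+\kappa\pi_{n+1}}\qquad\text{and}\qquad
\prod_{n=1}^{m-1}\frac{\Pi_n}{\Pi_n+\kappa^{-1}\pi_{n+1}},
\end{equation}
respectively. Also $\pi_1=\prod_{n<m}\Pi_n/(\Pi_n+\pi_{n+1})$. Take $\pi_n$ proportional to $L^n$ and let $L\to\infty$, so that $\Pi_n/\pi_{n+1}\to0$. The two products, divided by $\pi_1$, tend to $\kappa^{1-m}$ and $\kappa^{m-1}$. Theorem \ref{thm-bounds} supplies the opposite inequalities.

(ii) Since $m\ge3$, there is a minimizer or maximizer $k$ of $f$ such that $f$ is nonconstant on $B=\M\setminus\{k\}$. Let $\PP=\{B,\{k\}\}$, let $\gamma=\E(f)$, and let $\gamma_B$ be the value of $\E_\PP f$ on $B$. As $\min f<\gamma<\max f$, we have
\[
\sum_{i\in B}\pi_ih(f_i-\gamma)=-\pi_kh(f_k-\gamma)\ne0,
\]
and so $\gamma_B\ne\gamma$. The inequality $h(f_i-\gamma)\ge h(f_i-\gamma_B)+h(\gamma_B-\gamma)$ is strict when the last two arguments have opposite signs. This happens for some $i\in B$, because $f_i-\gamma_B$ takes both signs there. Summing with weights $\pi_i$ gives
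\[
\pi(B)h(\gamma_B-\gamma)+\pi_kh(f_k-\gamma)<0,
\]
that is, $\E(\E_\PP f)<\E(f)$. Theorem \ref{thm-iterated} now gives a generator with $\G(f)<\E(f)$, and Proposition \ref{prop-static}(ii) gives one with $\G(f)=\E(f)$.
\end{proof}

\begin{exm}\label{exm-re}
Consider proportional reinsurance with retention rate $u\in[u_0,1]$, where $0<u_0<1$:
\[
dX(t)=\big[\mu_{\al^\e(t)}-(1-u(t))\lambda_{\al^\e(t)}\big]dt+\sigma_0u(t)\,dW(t).
\]
Here $\mu_i$, $\lambda_i$, and $\sigma_0>0$ are constants, and $\kappa=u_0^{-2}$. By Girsanov's theorem and a time change, the probability of ruin by time $(s+T)/2$ has a positive lower bound that is uniform in $\e$ and the control. So $\pr\{\tau_0<T\}>0$ for every ruin limit, and the equality cases of Corollary \ref{cor-law} are not vacuous.

Let $u_0=1/2$, and take three regimes with $\pi$ uniform. Under a constant retention rate, the limiting probability of regime $1$ given ruin is $1/3$. With one fixed rate per regime, it ranges from $1/9$ to $2/3$. By \eqref{products}, general controls bring it arbitrarily close to $1/15$, or to $32/45$, for suitable reversible generators with the same $\pi$.
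\end{exm}

\begin{exm}
In a rich enough environment, even a slight freedom in the retention rate lets the insurer choose where it is ruined. Fix any $\kappa>1$ in the model of Example \ref{exm-re}. Let $\M=\{0,1\}^n$ with $\pi$ uniform, and choose $\theta$ with $1/2<\theta<p=\kappa/(1+\kappa)$. Let $S$ be the set of states with at least $\theta n$ ones, and let $I_S$ be its indicator.

Let $\PP_k$ be the partition that ignores the first $k$ coordinates. The vector $-I_S$ is nonincreasing in each coordinate. Applied in turn, each $\E_{\PP_k}$ averages out coordinate $k$, giving weight $p$ to the value $1$, and preserves this monotonicity. By Theorem \ref{thm-iterated}, a suitable reversible generator makes $\G^+(I_S)$ as close as we like to the probability that a binomial$(n,p)$ variable is at least $\theta n$. As $n\to\infty$, that probability tends to $1$, while $\pi(S)\to0$. Thus, given ruin, the regime lies with limiting probability close to $1$ in a set where the environment spends almost none of its time.
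\end{exm}

\section{Conclusions and Remarks}\label{sec-concl}

When the volatility does not vanish at zero surplus, fast switching averages the HJB equation and the terminal cost, but replaces the ruin cost by the nonlinear functional $\G$. For reversible environments, the largest factor by which the control can distort the law of the regime at ruin is $\kappa^{m-1}$. It is approached by environments with $m-1$ separated time scales, each of which contributes one factor $\kappa$.

Several questions remain. For nonreversible chains we have proved only the upper bound. We do not know whether its factor $m!$ can be removed, or whether a lower bound of order $\kappa^{1-m}$ holds. For a given $\pi$ and a common range of variances, the largest value of $\G(f;Q)$ is the expectile, and it would be interesting to know whether the infimum over $Q$ is always an iterated expectile. Finally, Assumption \ref{A2} excludes full reinsurance, for which the boundary layer problem degenerates.

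\appendix
\section{Continuity for a Fixed Switching Speed}\label{sec-app}

\begin{proof}[Proof of Lemma \ref{lem-cont}]
Under \ref{A1}, all the data grow at most linearly. The usual estimates give $\ex\sup_t|X(t)|^4\le K(1+x^4)$, uniformly in $\e$ and the control. The bound on $V^\e$ follows.

Step 1. We show that every stopping time $\theta\le\tau$ satisfies
\begin{equation}\label{remaining}
\ex[\tau-\theta\mid\F_\theta]\le KX(\theta).
\end{equation}
This is clear on $\{X(\theta)\ge r\}$. On the complement, let $\theta'$ be the earlier of $\tau$ and the first time after $\theta$ at which $X=r$. It\^o's formula and \eqref{phi} give
\[
\ex[\theta'-\theta+\phi(X(\theta'))\mid\F_\theta]\le\phi(X(\theta)).
\]
Since $\tau-\theta'\le T\phi(X(\theta'))/\phi(r)$ and $\phi(x)\le Kx$, we obtain \eqref{remaining}.

Step 2. Take two initial points $(s_1,x_1)$ and $(s_2,x_2)$ with the same regime. Measure time from the start in each problem, so that both are driven by the same Brownian motion, chain, and control. The surplus $X_k$ then has coefficients evaluated at time $(s_k+t)\wedge T$, and the problem stops at $\tau_k=\inf\{t:X_k(t)=0\}\wedge(T-s_k)$. Let $(s_2,x_2)\to(s_1,x_1)$. By \ref{A1} and Gronwall's inequality, $\ex\sup_{t\le T}|X_1(t)-X_2(t)|^2\to0$ uniformly in the control.

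Put $\theta=\tau_1\wedge\tau_2$. Either one of $X_1(\theta)$ and $X_2(\theta)$ is zero, or $|\tau_1-\tau_2|\le|s_1-s_2|$. Hence \eqref{remaining} gives
\[
\ex|\tau_1-\tau_2|\le|s_1-s_2|+K\,\ex\sup_{t\le T}|X_1(t)-X_2(t)|\longrightarrow0.
\]
Together with the moment bound, this implies $\ex|X_1(\tau_1)-X_2(\tau_2)|^2\to0$. The jump rate of the chain is at most $K\e^{-2}$, so
\[
\pr\{\al^\e(\tau_1)\ne\al^\e(\tau_2)\}\le K\e^{-2}\,\ex|\tau_1-\tau_2|\longrightarrow0.
\]
All these limits are uniform in the control. By the uniform continuity of $l$ and $g$ and the moment bound, the difference of the two costs tends to zero uniformly in the control.
\end{proof}

\end{document}
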